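# A Direct Proof of Lossless Convexification for Interior Trajectories of the Soft Landing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—The minimum-fuel soft landing problem has nonconvex constraints on the magnitude and direction of the thrust. Açıkmeşe, Carson, and Blackmore showed that an optimal solution of a relaxed problem also solves the original one if its trajectory lies in the interior of the state constraint set. In degenerate cases, their theorem first makes an arbitrarily small change in the planet's angular velocity. This paper gives a short proof of that theorem without the maximum principle. If the relaxation is not tight, the unused thrust can steer the lander to the same landing point slightly earlier, which saves fuel. The proof applies to any state constraint set and any nonzero angular velocity that is not parallel to the pointing axis. For convex state constraints, it extends to trajectories that reach the boundary only at touchdown, provided that the hovering thrust there is strictly below the upper bound and strictly inside the pointing cone. An example shows that this extension fails if the hovering condition is omitted.

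**Index Terms**—Controllability, convex relaxation, lossless convexification, optimal control, powered descent.

## I. INTRODUCTION

A planetary lander in powered descent must come to rest near a target while spending as little fuel as possible. Its engines have a positive minimum thrust, and its sensors restrict the thrust direction. The admissible thrust vectors therefore form a nonconvex set. The standard remedy is to replace the thrust magnitude by a slack variable that bounds it from above. This relaxation is called lossless when its optimal solutions also solve the original problem.

The method was developed for thrust bounds in [2], for minimum landing error in [3], and for pointing constraints in [4]. Açıkmeşe, Carson, and Blackmore [1] combined these features with variable mass and planetary rotation. General linear systems are treated in [5]–[7], and the structure of optimal landings under glide slope constraints is studied in [8]. The continuous-time theory, surveyed in [9], rests on Pontryagin's maximum principle, as does recent work such as [10]. The papers [11], [12] use finite-dimensional duality instead. They concern discrete-time problems, and their conclusions allow violations at a bounded number of grid points.

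This paper gives an elementary proof of the main result of [1], its Theorem 1. The original proof applies the maximum principle with free final time and uses transversality to exclude a vanishing costate. It then shows, through three cases, that the velocity costate is almost never aligned with the pointing axis, and finishes with a lemma on extreme points. The proof here writes down a cheaper landing. It keeps the slack variable fixed and adds a small thrust perpendicular to the pointing axis. The mass history and the pointing constraint are then unaffected, and the state responds linearly. The only analytic tools are variation of constants and the fact that a nonzero analytic function has isolated zeros.

The idea of using spare control to arrive earlier comes from the bang-bang principle of time-optimal control; see Fattorini [13], Mizel and Seidman [14], and Wang [15]. Steering with a Gramian is classical. Controllability by inputs perpendicular to the pointing axis is also a known hypothesis in lossless convexification [12, Assumption 3]. The contribution here is to reduce the variable-mass fuel problem to this argument and to verify the required controllability with two inner products. I am not aware of an earlier proof of the theorem along these lines.

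The complete proof consists of Lemmas 1–3 and the paragraph following Theorem 1. Sections III-A and IV treat contact with the state constraint at touchdown, which the theorem of [1] excludes, and are not needed for that proof.

### A. Notation

The Euclidean norm is $\|\cdot\|$, the standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$ with $e_1$ vertical, and $\mathbf 1_D$ is the indicator function of a set $D$. States are absolutely continuous, and differential equations hold almost everywhere (a.e.). Controls are measurable and are identified when equal a.e., so control constraints may be taken to hold at every time.

## II. SOFT LANDING WITH THRUST BOUND AND POINTING CONSTRAINTS

The model is that of [1]. The lander has state $x=(r,\dot r)\in\mathbb R^6$, mass $m$, and thrust $T\in\mathbb R^3$, with

$$\dot x=Ax+B\left(g+\frac{T}{m}\right),\qquad A=\begin{bmatrix}0&I\\-S^2&-2S\end{bmatrix},\qquad B=\begin{bmatrix}0\\ I\end{bmatrix}. \tag{1}$$

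Here $g\in\mathbb R^3$ is gravity, $\omega\in\mathbb R^3$ is the planet's angular velocity, and $S=S(\omega)$ is the skew-symmetric matrix with $Sv=\omega\times v$. The fuel consumption and thrust constraints are

$$\dot m=-\alpha\|T\|,\qquad \rho_1\le\|T\|\le\rho_2,\qquad n^\top T\ge\|T\|\cos\theta, \tag{2}$$

where $\alpha>0$, $0<\rho_1\le\rho_2$, $\theta\in[0,\pi]$, and the unit vector $n$ is the pointing axis. The flight time $t_f$ is free, and the boundary conditions are

$$x(0)=x_0,\quad m(0)=m_0,\quad e_1^\top r(t_f)=0,\quad \dot r(t_f)=0,\quad m(t_f)\ge m_0-m_f>0, \tag{3}$$

where $m_f$ is the available fuel. The state constraint is

$$x(t)\in\mathbf X\quad\text{for all }t\in[0,t_f]. \tag{4}$$

Unless stated otherwise, $\mathbf X$ is an arbitrary subset of $\mathbb R^6$, which may depend on the landing point $r(t_f)$. The choice in [1] combines a speed limit with a glide slope cone:

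$$\mathbf X=\left\{(r,v):\ \|v\|\le V_{\max},\ \ e_1^\top(r-r(t_f))\ge\tan\gamma\,\|E(r-r(t_f))\|\right\}, \tag{5}$$

where $E=[e_2\ e_3]^\top$ and $0<\gamma<\pi/2$. For a target $q\in\mathbb R^2$, the landing error is minimized first and the fuel second.

**Problem 1 (Minimum Landing Error):** Minimize $\|Er(t_f)-q\|$ subject to (1)–(4). Denote the infimum by $d_1$.

**Problem 2 (Minimum Fuel):** Minimize $\int_0^{t_f}\|T\|\,dt$ subject to (1)–(4) and $\|Er(t_f)-q\|\le d_1$.

## III. LOSSLESS CONVEXIFICATION

The relaxation introduces a scalar control $\Gamma$ and replaces (2) by

$$\dot m=-\alpha\Gamma,\qquad (T,\Gamma)\in\mathbf V, \tag{6}$$

where $\mathbf V$ is the convex set

$$\mathbf V=\{(T,\Gamma):\ \|T\|\le\Gamma,\ \ \rho_1\le\Gamma\le\rho_2,\ \ n^\top T\ge\Gamma\cos\theta\}.$$

**Problem 3 (Relaxed Minimum Landing Error):** Minimize $\|Er(t_f)-q\|$ subject to (1), (3), (4), and (6). Denote the infimum by $d_3$.

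**Problem 4 (Relaxed Minimum Fuel):** Minimize $\int_0^{t_f}\Gamma\,dt$ subject to (1), (3), (4), (6), and $\|Er(t_f)-q\|\le d_3$.

**Definition 1:** An *arc* is a quadruple $(T,\Gamma,x,m)$ with $m>0$ that satisfies (1) and (6) on a compact interval. It is *tight* if $\|T\|=\Gamma$ a.e.

**Lemma 1:** A tight optimal solution of Problem 4, with $\Gamma$ omitted, is optimal for Problem 2.

*Proof:* Setting $\Gamma=\|T\|$ identifies the feasible solutions of Problem 1 with the tight feasible solutions of Problem 3, so $d_3\le d_1$. The given solution is tight and has landing error at most $d_3$, so $d_1=d_3$. Hence Problem 2 is exactly Problem 4 restricted to tight solutions. ∎

The next lemma says that an arc that is not tight can be steered to any nearby endpoint, slightly early, with the same mass history.

**Lemma 2:** Suppose that $\omega\times n\ne0$. Let $(T,\Gamma,x,m)$ be an arc on $[0,\tau]$ that is not tight, and let $O$ be an open set containing $x([0,\tau])$. For every $(s,z)$ sufficiently close to $(\tau,x(\tau))$ with $s\le\tau$, there is an arc $(\tilde T,\Gamma,\tilde x,m)$ on $[0,s]$ such that

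$$\tilde x(0)=x(0),\qquad \tilde x(s)=z,\qquad \tilde x([0,s])\subset O.$$

*Proof:* Choose $\delta>0$ so small that

$$D=\{t\in[0,\tau-\delta]:\ \|T(t)\|\le\Gamma(t)-\delta\}$$

has positive measure. Let $P=I-nn^\top$. The Gramian

$$W=\int_D e^{-tA}BPB^\top e^{-tA^\top}dt \tag{7}$$

is invertible by Lemma 3 in the Appendix. For $s\in(\tau-\delta,\tau]$, put

$$w(t)=\mathbf 1_D(t)\,PB^\top e^{-tA^\top}W^{-1}e^{-sA}\big(z-x(s)\big),\qquad \tilde T=T+mw.$$

With $\Gamma$ and $m$ unchanged, the solution of (1) starting at $x(0)$ becomes

$$\tilde x(t)=x(t)+\int_0^t e^{(t-\sigma)A}Bw(\sigma)\,d\sigma .$$

Since $D\subset[0,s]$, (7) gives $\tilde x(s)=z$.

As $(s,z)\to(\tau,x(\tau))$, both $w$ and $\tilde x-x$ tend uniformly to zero. For $(s,z)$ close enough, $\tilde x$ therefore stays in $O$, by compactness of $x([0,\tau])$, and $\|mw\|\le\delta$. Since $w$ vanishes outside $D$, the latter bound gives $\|\tilde T\|\le\Gamma$. Finally, $n^\top P=0$ gives $n^\top\tilde T=n^\top T\ge\Gamma\cos\theta$. Thus (6) holds. ∎

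The theorem of [1] is stated for the modified angular velocity

$$\hat\omega=\begin{cases}\omega,& S(\omega)n\ne0,\ N^\top S(\omega)^2n\ne0,\\ \omega+\epsilon n^\perp,& S(\omega)n=0,\\ \omega+\epsilon n,& S(\omega)n\ne0,\ N^\top S(\omega)^2n=0.\end{cases} \tag{8}$$

Here $\epsilon>0$, the columns of $N$ span the plane perpendicular to $n$, and $n^\perp$ is a unit vector in that plane. The product $\hat\omega\times n$ equals $\epsilon\,n^\perp\times n$ in the second case and $\omega\times n$ in the other two, so it is never zero. The following statement therefore contains [1, Theorem 1].

**Theorem 1:** Suppose that $\omega\times n\ne0$, as is always the case once $\omega$ is replaced by $\hat\omega$. Let $(t_f^*,T^*,\Gamma^*,x^*,m^*)$ be an optimal solution of Problem 4 with $x^*(t)\in\operatorname{int}\mathbf X$ for all $t\in[0,t_f^*]$. Then this solution is tight, and $(t_f^*,T^*,x^*,m^*)$ is optimal for Problem 2.

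*Proof:* Suppose that the solution is not tight. Apply Lemma 2 with $\tau=t_f^*$, $O=\operatorname{int}\mathbf X$, $z=x^*(t_f^*)$, and $s$ slightly less than $t_f^*$. The new arc has the same initial and final states, hence the same landing error and the same set $\mathbf X$. It stays in $\mathbf X$ and ends with mass $m^*(s)>m^*(t_f^*)$. It is therefore feasible for Problem 4, and its cost is lower by

$$\int_s^{t_f^*}\Gamma^*\,dt\ \ge\ \rho_1(t_f^*-s)>0 .$$

This contradicts optimality. The solution is thus tight, and Lemma 1 applies. ∎

*Remark 1:* The proof allows the fuel limit in (3) to be active. It also does not use the condition $N^\top S^2n\ne0$, so the perturbation in the third case of (8) is unnecessary.

### A. Contact at Touchdown

Like [1, Theorem 1], Theorem 1 assumes that the state is interior on the closed interval $[0,t_f^*]$. This can hold, for instance, with a speed limit alone or with a glide slope cone whose vertex is placed below the landing point. It cannot hold for the particular set (5), because the final position is the vertex of the cone. This is why Theorem 1 was proved for arbitrary $\mathbf X$.

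Lemma 2 also covers (5) when the lander has thrust to spare at touchdown. Let

$$h=S^2r^*(t_f^*)-g$$

be the thrust per unit mass needed to hover at the landing point.

**Theorem 2:** Suppose that $\omega\times n\ne0$ and that $\mathbf X$ is convex. Let an optimal solution of Problem 4 satisfy $x^*(t)\in\operatorname{int}\mathbf X$ for all $t\in[0,t_f^*)$, and suppose that

$$m^*(t_f^*)\|h\|<\rho_2,\qquad n^\top h>\|h\|\cos\theta. \tag{9}$$

Then the conclusions of Theorem 1 hold.

*Proof:* Drop the stars and suppose that the solution is not tight. The plan is to construct a final approach for a slightly heavier lander and to reach its starting point by Lemma 2.

Put $x_f=x(t_f)$ and $a=T/m-h$, and note that $a$ is bounded. Since $Ax_f+Bg=-Bh$, equation (1) is equivalent to

$$\dot x=A(x-x_f)+B(T/m-h). \tag{10}$$

By (9), there is $c>1$ for which $H_f=c\,m(t_f)h$ satisfies $\|H_f\|<\rho_2$ and $n^\top H_f>\rho_2\cos\theta$; it suffices to make $\|H_f\|$ close enough to $\rho_2$. For $\lambda\in(0,1)$, define

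$$\kappa=\frac{1-\lambda}{1-\lambda+\lambda c},\qquad M(t)=c\,m(t_f)+\alpha\rho_2(t_f-t),\qquad H=Mh+\kappa(M-cm)a .$$

Since $0<\kappa<1$ and $M-cm$ vanishes at $t_f$, we have $H(t)\to H_f$ as $t\to t_f$, uniformly in $\lambda$. Fix $\tau\in(0,t_f)$, independent of $\lambda$, such that $(H,\rho_2)\in\mathbf V$ on $[\tau,t_f]$ and the given solution is not tight on $[0,\tau]$. On $[\tau,t_f]$, set

$$(T_\lambda,\Gamma_\lambda,m_\lambda)=(1-\lambda)(T,\Gamma,m)+\lambda(H,\rho_2,M),\qquad x_\lambda=x_f+\kappa(x-x_f).$$

Convexity gives $(T_\lambda,\Gamma_\lambda)\in\mathbf V$ and $x_\lambda\in\mathbf X$. Moreover, $\dot m_\lambda=-\alpha\Gamma_\lambda$, and the identity $1-\lambda-\lambda\kappa c=\kappa(1-\lambda)$ gives

$$T_\lambda-m_\lambda h=\big[(1-\lambda-\lambda\kappa c)m+\lambda\kappa M\big]a=\kappa m_\lambda a .$$

By (10), $(T_\lambda,\Gamma_\lambda,x_\lambda,m_\lambda)$ is therefore an arc ending at $x_f$. Since $c>1$ and $\Gamma\le\rho_2$, we have $M>m$, and hence $m_\lambda>m$.

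As $\lambda\to0$, $x_\lambda(\tau)\to x(\tau)$ and $m_\lambda(\tau)\downarrow m(\tau)$. The mass $m$ is continuous and strictly decreasing. Thus, for small $\lambda$, there is $s<\tau$ with $m(s)=m_\lambda(\tau)$, and $s\to\tau$ as $\lambda\to0$. Lemma 2 then gives an arc in $\operatorname{int}\mathbf X$ from $(x_0,m_0)$ to $(x_\lambda(\tau),m_\lambda(\tau))$. The dynamics are autonomous, so the new final approach can be appended to this arc. The result is a feasible landing at $x_f$ with final mass $m_\lambda(t_f)>m(t_f)$, contrary to optimality. Lemma 1 completes the proof. ∎

## IV. EXAMPLES

Condition (9) can often be checked before solving the problem. The Mars data of [1] have $n=e_1$, $\omega\times n\ne0$, $g=-3.71e_1$ m/s², $m_0=2000$ kg, and $\rho_2=19\,200$ N. For a landing at the target $q=0$, we have $h=-g$ and $m(t_f)\|h\|\le7420$ N. Hence (9) holds for every $\theta>0$.

The second example shows that (9) cannot be deleted from Theorem 2. In particular, Theorem 1 becomes false if $[0,t_f^*]$ is simply replaced by $[0,t_f^*)$. Take the set (5) with $\gamma=\pi/4$ and $V_{\max}=1$, and let

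$$g=-e_1,\quad \omega=(1,1,-1),\quad n=\tfrac15(-3,4,0),\quad \theta=\tfrac\pi2,\quad \alpha=\rho_1=1,\quad \rho_2=5,\quad q=0.$$

The vector $\omega$ is neither parallel nor perpendicular to $n$, so $\hat\omega=\omega$. Put

$$b=(4,3,0),\qquad \ell=e_1-e_2=\tfrac1{25}b-\tfrac75n .$$

Both $(b,5)$ and $(0,5)$ belong to $\mathbf V$, and $\ell^\top T\le1$ for all $(T,\Gamma)\in\mathbf V$.

First, every relaxed landing at the origin with $t_f>0$ has $m(t_f)\le1$. Indeed, (1) gives

$$\ell^\top\ddot r\le-1+1/m(t_f)+o(1)\quad\text{as }t\to t_f .$$

If $m(t_f)>1$, integrating twice from $r(t_f)=\dot r(t_f)=0$ gives $\ell^\top r<0$ just before touchdown, which violates (5).

Next, integrate backward from $x=0$, $m=1$ with the constant control $(b,5)$. In terms of the time to go $s$, we have $m=1+5s$ and

$$\dot r=-3s\,(1,1,0)+O(s^2),\qquad r=\tfrac32s^2(1,1,0)+O(s^3).$$

Since $\omega\times(1,1,0)=\ell$, it follows that

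$$\ell^\top\ddot r=-1+\frac1{1+5s}+12s+O(s^2)=7s+O(s^2).$$

Hence $r_1-r_2=\frac76s^3+O(s^4)$ and $r_1^2-r_2^2-r_3^2=\frac72s^5+O(s^6)$. Thus $x\in\operatorname{int}\mathbf X$ on some interval $0<s\le s_1$.

Continue backward from $s_1$ with the control $(0,5)$, for a time short enough that $x$ stays in $\operatorname{int}\mathbf X$. Take the state and mass reached as $x_0\ne0$ and $m_0$, and let $m_f=m_0-\frac12$. The resulting flight lands at the target with mass $1$. Therefore $d_3=0$, and the bound $m(t_f)\le1$ shows that the flight is optimal for Problem 4. It meets the boundary of $\mathbf X$ only at touchdown, yet its thrust vanishes on an interval, in violation of (2).

## V. CONCLUSION

When $\omega\times n\ne0$, slack along an interior trajectory can be exchanged for a shorter flight, and the positive minimum thrust makes the shorter flight cheaper. This proves the lossless convexification theorem of [1] without the maximum principle. For convex state constraints, the same steering lemma allows contact at touchdown under the hovering condition (9). Contacts before touchdown are not treated here.

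## APPENDIX

**Lemma 3:** If $Sn\ne0$ and $D\subset\mathbb R$ is a bounded set of positive measure, then the matrix $W$ in (7) is invertible.

*Proof:* Suppose that $Wp=0$, and write $e^{-tA^\top}p=(\psi(t),y(t))$ with $\psi(t),y(t)\in\mathbb R^3$. Then $\int_D\|Py\|^2dt=p^\top Wp=0$. The analytic function $Py$ vanishes on a set of positive measure, hence identically. Thus $y=\varphi n$ for a smooth scalar function $\varphi$.

Since $S^\top=-S$, we have $\dot\psi=S^2y$ and $\dot y=-\psi-2Sy$. Eliminating $\psi$ gives

$$\ddot\varphi\,n+2\dot\varphi\,Sn+\varphi\,S^2n=0 .$$

The vector $Sn$ is perpendicular to both $n$ and $S^2n$, so the inner product with $Sn$ gives $\dot\varphi\equiv0$. The inner product with $n$ then gives $\varphi\|Sn\|^2=0$. Hence $y\equiv0$, so $\psi=-\dot y-2Sy\equiv0$ and $p=0$. ∎

## REFERENCES

[1] B. Açıkmeşe, J. M. Carson III, and L. Blackmore, "Lossless convexification of nonconvex control bound and pointing constraints of the soft landing optimal control problem," *IEEE Trans. Control Syst. Technol.*, vol. 21, no. 6, pp. 2104–2113, 2013.

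[2] B. Açıkmeşe and S. R. Ploen, "Convex programming approach to powered descent guidance for Mars landing," *J. Guid. Control Dyn.*, vol. 30, no. 5, pp. 1353–1366, 2007.

[3] L. Blackmore, B. Açıkmeşe, and D. P. Scharf, "Minimum-landing-error powered-descent guidance for Mars landing using convex optimization," *J. Guid. Control Dyn.*, vol. 33, no. 4, pp. 1161–1171, 2010.

[4] J. M. Carson, B. Açıkmeşe, and L. Blackmore, "Lossless convexification of powered-descent guidance with non-convex thrust bound and pointing constraints," in *Proc. Amer. Control Conf.*, 2011, pp. 2651–2656.

[5] B. Açıkmeşe and L. Blackmore, "Lossless convexification of a class of optimal control problems with non-convex control constraints," *Automatica*, vol. 47, no. 2, pp. 341–347, 2011.

[6] M. W. Harris and B. Açıkmeşe, "Lossless convexification of non-convex optimal control problems for state constrained linear systems," *Automatica*, vol. 50, no. 9, pp. 2304–2311, 2014.

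[7] S. Kunhippurayil, M. W. Harris, and O. Jansson, "Lossless convexification of optimal control problems with annular control constraints," *Automatica*, vol. 133, art. 109848, 2021.

[8] C. Leparoux, B. Hérissé, and F. Jean, "Structure of optimal control for planetary landing with control and state constraints," arXiv:2204.06794, 2022.

[9] D. Malyuta, T. P. Reynolds, M. Szmuk, T. Lew, R. Bonalli, M. Pavone, and B. Açıkmeşe, "Convex optimization for trajectory generation," *IEEE Control Syst. Mag.*, vol. 42, no. 5, pp. 40–113, 2022.

[10] Z. Wang, "Online modeling and sequential convex programming for lunar landing trajectory optimization," arXiv:2607.02750, 2026.

[11] D. Luo, K. Echigo, and B. Açıkmeşe, "Revisiting lossless convexification: Theoretical guarantees for discrete-time optimal control problems," arXiv:2410.09748, 2024.

[12] D. Luo, F. Spada, and B. Açıkmeşe, "Discrete-time lossless convexification for pointing constraints," arXiv:2501.06931, 2025.

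[13] H. O. Fattorini, "Time-optimal control of solutions of operational differential equations," *J. SIAM Control*, vol. 2, no. 1, pp. 54–59, 1964.

[14] V. J. Mizel and T. I. Seidman, "An abstract bang-bang principle and time-optimal boundary control of the heat equation," *SIAM J. Control Optim.*, vol. 35, no. 4, pp. 1204–1216, 1997.

[15] G. Wang, "A bang-bang principle of time optimal internal controls of the heat equation," arXiv:math/0612237, 2006.
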